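# Mixup Is an Optimal PAC Learner for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that fits its training data may still over-fit, and mixup is a standard remedy. It trains on convex combinations of pairs of examples. The main guarantees known for it either approximate its loss or assume Gaussian data. In this study, we bound the ordinary test error of linear classifiers trained with the exact mixup loss, with no assumption on the inputs. Standard mixup reduces the complexity term from $d\log(n/d)/n$ to $d/n$. When the mixing weight is close to $0$ or $1$, mixup is an optimal PAC learner, with the optimal leading constant. In contrast, $\mathrm{Beta}(\alpha,\alpha)$ mixup with $\alpha\to0$ is not optimal.

## 1 Introduction

Empirical risk minimization (ERM) over-fits even in the simplest setting. A linear classifier in $\mathbb R^d$ that fits $n$ noiseless examples can have test error of order $d\log(n/d)/n$, although $d/n$ is achievable. Mixup [20] is a regularization method that trains on the examples

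$$(\tilde x_{ij},\tilde y_{ij})=(\lambda x_i+(1-\lambda)x_j,\ \lambda y_i+(1-\lambda)y_j).$$

Kimura [11] proposed that mixup works by reducing the complexity term of the generalization bound. That paper compares upper bounds on Rademacher complexities. It recommends taking $\lambda$ close to $0$ or $1$, and hence taking $\alpha$ close to $0$ when $\lambda\sim\mathrm{Beta}(\alpha,\alpha)$. A comparison of upper bounds does not show whether the test error improves, or by how much.

In this paper, we answer this question for binary linear classifiers. Our results are the following:

- **Standard mixup removes the logarithm (Theorem 1).** Fix any $\alpha>0$ and use the logistic loss. With probability $1-\delta$, the test error is at most a constant times the training margin error plus $O((d+\log(1/\delta))/n)$. The constants depend only on $\alpha$, the margin level and the class proportions. Outliers and label noise are arbitrary, and no norm is bounded.
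- **Mixup with $\lambda$ close to $0$ or $1$ is an optimal PAC learner (Theorem 3).** On noiseless data its test error is $O((d+\log(1/\delta))/n)$. The leading term is $d/n$, which no learner can improve.
- **The two recommendations are not equivalent (Theorem 4).** As $\alpha\to0$, $\mathrm{Beta}(\alpha,\alpha)$ mixup can have error $\Omega(d\log\log n/n)$. We determine which vanishing limits of $\mathrm{Beta}(\alpha,\beta)$ are optimal.

## 2 Related Works

### 2.1 Theory of Mixup

Carratino et al. [5] interpret mixup as a transformation and a perturbation of the data. Zhang et al. [21] derive a regularizer from a quadratic approximation of the loss. They obtain bounds of order $n^{-1/2}$ under boundedness and a condition on the distribution. Oh and Yun [15] analyze the exact loss for two Gaussian classes. We know of no earlier distribution-free bound of order $d/n$ for mixup.

### 2.2 Optimal PAC Learners

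The optimal noiseless error is $\Theta((d+\log(1/\delta))/n)$ [7, 9]. ERM can miss it by a logarithm [2]; see [12] for a recent study of halfspaces. Bagging attains it [13], and so does the support vector machine (SVM) [3].

The proof for the SVM uses stable sample compression [3, 10], in which deleting an example outside a small set leaves the output unchanged. This does not apply to mixup, whose output can depend on every example. A leave-one-out bound would not suffice either [1].

Our proofs borrow several ideas. The moment method of Lemma 3 follows Campi and Garatti [4], who treat convex programs with a fixed objective. Our counting uses Frankl's set-pair theorem [8] and adapts Tuza's argument with disjoint random events [19]. The potential in Lemma 4 is in the spirit of volume arguments for sparsification [16], although no result from that work is used. Theorem 2 is a vanishing-regularization limit in the style of [17], and its solution is related to relative margins [18].

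## 3 Notations and Preliminaries

Let $B=((x_i,y_i))_{i=1}^n$ be drawn i.i.d. from a distribution $D$ on $\mathbb R^d\times\{-1,+1\}$. Let $I_\pm$ be the index sets of the two classes, and let $n_\pm=|I_\pm|$. The margins of $w\in\mathbb R^d$ are $a_i=a_i(w)=y_iw^Tx_i$. An intercept can be included as a constant feature. We write $u_+=\max(u,0)$.

**Definition 1 (Generalization error and margin error).** For $\gamma>0$, let

$$\mathcal R(w)=\Pr_D[yw^Tx\le0],\qquad \hat{\mathcal R}_\gamma(w)=\tfrac1n\,|\{i:a_i(w)<\gamma\}|.$$

We call $D$ *realizable* if $\mathcal R(w)=0$ for some $w$.

**Definition 2 (Mixup loss).** Let $\ell$ be the logistic loss $\log(1+e^{-a})$ or the hinge loss $(1-a)_+$. For a given law of $\lambda\in[0,1]$, the unnormalized mixup loss is

$$F_B(w)=\sum_{i,j=1}^n\mathbb E_\lambda\big[\lambda\,\ell(y_iw^T\tilde x_{ij})+(1-\lambda)\,\ell(y_jw^T\tilde x_{ij})\big].$$

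The mixup learner returns a minimizer $w_B$ over $\mathbb R^d$. Ties may be broken by any measurable rule, even one that knows $D$. If only one label occurs in $B$, the learner always predicts that label.

By the symmetry between $i$ and $j$, only $t=\min(\lambda,1-\lambda)$ matters. We have $F_B=\sum_{i,j}\mathbb Ef_{ij}$, where

$$f_{ij}=(1-t)\ell(\tilde a_{ij})+t\,\ell(y_iy_j\tilde a_{ij}),\qquad \tilde a_{ij}=(1-t)a_i+t\,y_iy_ja_j.$$

The triangle inequality gives

$$|\tilde a_{ij}|+|\tilde a_{ji}|\ge(1-2t)(|a_i|+|a_j|).\tag{1}$$

Both losses satisfy $\ell(a)+\ell(-a)\ge|a|$. Hence, with $\chi=\mathbb E[t(1-2t)]$,

$$\mathbb E[f_{ij}+f_{ji}]\ge\chi\,(|a_i|+|a_j|)\qquad\text{if }y_i\ne y_j.\tag{2}$$

In particular, a minimizer exists when $\chi>0$ and both labels occur.

We first record two benchmarks. They are versions of known results [2, 14].

**Lemma 1.** *Let $d\ge4$ and $n\ge16d$. There is a realizable $D$ such that, with probability at least $1/3$, some $w$ has all training margins at least $1$ and $\mathcal R(w)\ge c\,d\log(n/d)/n$. Here $c>0$ is absolute.*

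*Proof.* Put $K=\lfloor(n/d)^{1/4}\rfloor$ and $q=\log K/(2n)$. Use one coordinate $e_0$ and $b=\lfloor(d-1)/3\rfloor$ blocks of three coordinates. In each block, give mass $q$ to each positive point $(1,j,j^2)$, $1\le j\le K$. Split the remaining mass equally between $(e_0,+1)$ and $(-e_0,-1)$.

A given block point is absent from $B$ with probability $(1-q)^n\ge1/K$. Multinomial counts are negatively associated [6], so a block has an absent point with probability at least $1-1/e$. By Markov's inequality, with probability at least $1/3$ this happens in at least $b/4$ blocks.

Put weight $1$ on $e_0$. In a block where $j_0$ is absent, choose weights that give the margins $2(j-j_0)^2-1$. In the other blocks, give every point margin $1$. The error is then at least $bq/4$. ∎

This $w$ minimizes both the empirical error and the unmixed hinge loss.

**Lemma 2.** *Let $d\ge2$. For every learner that sees only $B$, possibly randomized or nonlinear, the supremum of its expected error over realizable $D$ is at least $(d-1)/(n+2d)$.*

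*Proof.* On the points $e_j-\tau e_d$, with $1\le j<d$ and $\tau\in\mathbb N$, linear classifiers realize an arbitrary threshold in $\tau$ for each $j$. Fix $\eta>0$, and consider $n$ training points and one test point with distinct values of $\tau$. By Ramsey's theorem, there is an infinite set of values on which the probability of predicting $+1$ is determined, within $\eta$, by the indices $j$, the order of the values and the training labels.

Assign successive runs of $R$ such values to the indices $j$, and let the input be uniform on these points. Draw each threshold independently and uniformly from the $R+1$ gaps of its run. As $R\to\infty$, the $n+1$ points are distinct with probability tending to one.

Condition on distinctness, the indices and the order. Suppose that $m$ of the $n+1$ points have the index of the test point. The number of positives among them is uniform on $\{0,\dots,m\}$. Two of its values give the same training labels and opposite test labels, so the error probability is at least $(1-\eta)/(m+1)$. Since $\mathbb Em=1+n/(d-1)$, Jensen's inequality and $\eta\to0$ finish the proof. ∎

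Our upper bounds come from counting. For $Y\subseteq\{-1,+1\}$, let $\mathcal R_Y(w)=\Pr[y\in Y,\ yw^Tx\le0]$.

**Definition 3 (Bad set).** Fix $Y$ and a set $\mathcal G$ of samples of size $n$. Given $n+k$ examples and a set $E$ of $k$ indices, let $B_E$ be the sample of the other $n$ examples. We call $E$ *bad* if $B_E\in\mathcal G$ and every example in $E$ has its label in $Y$ and is misclassified by $w_{B_E}$.

**Lemma 3.** *If there are never more than $N$ bad sets, then for every $u>0$,*

$$\Pr[B\in\mathcal G,\ \mathcal R_Y(w_B)>u]\le N u^{-k}\Big/\binom{n+k}{k}.$$

*Proof.* For i.i.d. examples, each $E$ is bad with probability $\mathbb E[\mathcal R_Y(w_B)^k\mathbf 1_{B\in\mathcal G}]$. Sum over $E$ and apply Markov's inequality. ∎

The next two lemmas concern a subspace $V\subseteq\mathbb R^M$ of dimension at most $d$, where $M$ is a finite set. A *$p$-random* set contains each index independently with probability $p$.

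**Lemma 4.** *Let $\mathcal K$ be an origin-symmetric convex body in $V$ on which $\sum_{i\in M}(|v_i|-1)_+\le\Lambda$. For $T\subseteq M$, put $X_T=\max_{v\in\mathcal K}\sum_{i\in T}(|v_i|-1)_+$. If $T$ is $p$-random and $p,\varepsilon\in(0,1)$, then*

$$\mathbb E\,e^{-\varepsilon X_T}\ge(1-\varepsilon)^d(1-p)^{2\Lambda}.$$

*Proof.* We may assume $V\ne\{0\}$. Write $v_i=\langle z_i,v\rangle$ with $z_i\in V$, and define

$$h_T(\xi)=\max_{v\in\mathcal K}\Big\{\langle\xi,v\rangle+\sum_{i\in T}(|v_i|-1)_+\Big\},\qquad W(T)=\int_Ve^{-h_T(\xi)}d\xi.$$

The function $h_T$ is Lipschitz, and $\nabla h_T\in\mathcal K$ almost everywhere. For $i\notin T$,

$$h_{T\cup\{i\}}(\xi)=\max\{h_T(\xi),\ h_T(\xi+z_i)-1,\ h_T(\xi-z_i)-1\}.$$

For $z=\pm z_i$ and almost every $\xi$, differentiating $s\mapsto e^{s-h_T(\xi+sz)}$ gives

$$\big(e^{-h_T(\xi)}-e^{1-h_T(\xi+z)}\big)_+\le\int_0^1e^s\big(\langle\nabla h_T(\xi+sz),z\rangle-1\big)_+e^{-h_T(\xi+sz)}ds.$$

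We integrate over $\xi$, and sum over both signs and over $i$:

$$\sum_{i\notin T}\big(W(T)-W(T\cup\{i\})\big)\le(e-1)\int_V\sum_{i\in M}\big(|\langle\nabla h_T,z_i\rangle|-1\big)_+e^{-h_T}\le2\Lambda W(T).$$

The expectation of the left side equals $-(1-p)\frac{d}{dp}\mathbb EW(T)$. Therefore $\mathbb EW(T)\ge(1-p)^{2\Lambda}W(\emptyset)$.

Clearly $h_T\ge h_\emptyset$, and the symmetry of $\mathcal K$ gives $h_T\ge X_T$. Thus $h_T\ge(1-\varepsilon)h_\emptyset+\varepsilon X_T$. Since $h_\emptyset$ is a norm, $W(T)\le e^{-\varepsilon X_T}(1-\varepsilon)^{-d}W(\emptyset)$. Taking expectations proves the lemma. ∎

Let $\varphi(u)=u^2/(1+|u|)$. This function is convex, is at most $\min(u^2,|u|)$, and satisfies $\varphi(cu)\ge c^2\varphi(u)$ for $0\le c\le1$.

**Lemma 5.** *Let $C\ge1$, $k\ge d$ and $1\le m\le k$. Call $T\subseteq M$ negligible if*

$$C\sum_{i\in U}|v_i|<m+\sum_{i\in M}\varphi(v_i)\qquad\text{for all }v\in V\text{ and all }U\subseteq T\text{ with }|U|\le2m.$$

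*For $p=(m/(32Ck))^2$, a $p$-random set is negligible with probability at least $e^{-3m}$.*

*Proof.* Put $\beta=16Ck/m$, so that $p=1/(4\beta^2)$. Let $\mathcal K=\{\beta v:v\in V,\ \sum_i\varphi(v_i)\le m\}$. Since $(\beta|u|-1)_+\le\beta^2\varphi(u)$, Lemma 4 applies with $\Lambda=\beta^2m$. For $\varepsilon=m/(2k)$, it gives $\mathbb Ee^{-\varepsilon X_T}\ge e^{-2m}$.

Suppose that $v$ and $U$ violate negligibility. Scale $v$ down until $\sum_U|v_i|=m/C$. By convexity, the scaled vector satisfies $\sum_i\varphi(v_i)\le m$. Hence $X_T\ge\beta m/C-2m\ge8k$, and $e^{-\varepsilon X_T}\le e^{-4m}$. The probability of negligibility is therefore at least $e^{-2m}-e^{-4m}\ge e^{-3m}$. ∎

## 4 Complexity Reduction with Standard Mixup

In this section, we use the logistic loss and any mixing law with $\chi>0$. This includes $\mathrm{Beta}(\alpha,\alpha)$ for every $\alpha>0$.

**Theorem 1.** *Let $\gamma>0$ and $0<\pi\le1/2$. There is a constant $C$, depending only on $\chi\pi$ and $\gamma$, such that the following holds for all $d$, $n$, $D$ and $\delta\in(0,1)$. With probability at least $1-\delta$, if $\min(n_+,n_-)\ge\pi n$, then*

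$$\mathcal R(w_B)\le C\Big(\hat{\mathcal R}_\gamma(w_B)+\frac{d+\log(2/\delta)}{n}\Big).$$

*Proof.* Put $\omega=\chi\pi\le1/16$ and $A=6/\omega^2$. Let $k$ be a power of two with $d\le k\le n/4$. Let $\mathcal G$ consist of the samples with $\min(n_+,n_-)\ge\pi n$ and $n\hat{\mathcal R}_\gamma(w_B)\le k$. We count bad sets with $Y=\{-1,+1\}$.

For the logistic loss, $f_{ij}=\ell(\tilde a_{ij})+t\,\mathbf 1_{y_i\ne y_j}\tilde a_{ij}$. As a function of $\tilde a_{ij}$, this is convex and $1$-Lipschitz, with value $\log2$ at zero. From (2) and $F_B(w_B)\le F_B(0)\le n^2$, every $B\in\mathcal G$ satisfies

$$\sum_i|a_i(w_B)|\le n/\omega.\tag{3}$$

Hence $M(B)=\{i:|a_i(w_B)|\le A\}$ has at least $3n/4$ elements.

*Step 1: examples with large margin attract the boundary.* Regard $F_B$ as a function of the margins, and let $g_i=\partial F_B/\partial a_i$ at $w_B$. Then $|g_i|\le n$.

Let $\Gamma(a)$ be the sum of the terms involving $i$, with $a_i$ replaced by $a$. By (2), $\Gamma(a_i)\ge\omega n|a_i|$. By (3), $\Gamma(0)\le2n+n/\omega\le2n/\omega$. Convexity gives

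$$g_ia_i\ge\Gamma(a_i)-\Gamma(0)\ge4n/\omega\qquad\text{if }a_i>A.\tag{4}$$

*Step 2: exchanging examples.* Let $B=S\cup U$ and $B'=S\cup U'$ belong to $\mathcal G$, where $S,U,U'$ are disjoint and $|U|=|U'|\le k$. Write $w=w_B$, $w'=w_{B'}$ and $v_i=a_i(w')-a_i(w)$. Assume that

$$a_i(w)\ge\gamma,\ a_i(w')\le0\ \text{ on }U,\qquad a_i(w')\ge\gamma,\ a_i(w)\le0\ \text{ on }U'.\tag{5}$$

Put $X=\sum_{U\cap M(B)}|v_i|$ and $X'=\sum_{U'\cap M(B')}|v_i|$, and name the two samples so that $X\ge X'$. We claim that

$$|U|+\sum_{i\in M(B)}\varphi(v_i)\le C_2X,\tag{6}$$

where $C_2\ge1$ depends only on $\omega$ and $\gamma$.

Write $F_B=F_S+G$ and $F_{B'}=F_S+G'$. Since $\nabla F_B(w)=\nabla F_{B'}(w')=0$,

$$\Delta:=\langle\nabla F_S(w')-\nabla F_S(w),w'-w\rangle=\langle\nabla G(w),w'-w\rangle+\langle\nabla G'(w'),w-w'\rangle.$$

The first term on the right is $\sum_Ug_iv_i+\sum_S(\partial G/\partial a_j)v_j$. We bound it in three parts:

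- For $j\in S$, we have $|\partial G/\partial a_j|\le|U|$. By (3), the sum over $S$ is at most $2n|U|/\omega$.
- For $i\in U\setminus M(B)$, we have $v_i\le-a_i(w)$. By (4), $g_iv_i\le-4n/\omega$.
- For $i\in U\cap M(B)$, we have $|v_i|\ge\gamma$. Thus $g_iv_i\le C_1n|v_i|-4n/\omega$, where $C_1=1+4/(\omega\gamma)$.

The first term is therefore at most $n(C_1X-|U|)$. The second term is treated in the same way, so

$$\Delta\le2n(C_1X-|U|).\tag{7}$$

For a lower bound, put $\tilde v_{ij}=\tilde a_{ij}(w'-w)$ and $\tilde a_{ij}=\tilde a_{ij}(w)$. Then

$$\Delta=\sum_{i,j\in S}\mathbb E\big[(\ell'(\tilde a_{ij}+\tilde v_{ij})-\ell'(\tilde a_{ij}))\,\tilde v_{ij}\big].$$

All terms are nonnegative. Since $\ell''(a)\ge e^{-|a|}/4$, a term with $i,j\in M(B)$ is at least $\frac14e^{-A-1}\mathbb E\varphi(\tilde v_{ij})$. By (1),

$$\varphi(\tilde v_{ij})+\varphi(\tilde v_{ji})\ge\tfrac14(1-2t)^2\varphi(v_i).$$

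Moreover, $\mathbb E(1-2t)^2\ge4\chi^2$ and $|S\cap M(B)|\ge n/2$. Thus $\Delta\ge c(\omega)\,n\sum_{S\cap M(B)}\varphi(v_i)$ with $c(\omega)>0$. Together with (7) and $\sum_{U\cap M(B)}\varphi(v_i)\le X$, this proves (6).

*Step 3: packing bad sets.* Fix $n+k$ examples, and use the metric $|E\setminus E'|$ on $k$-sets. Let $1\le m\le k$. Consider a family of bad sets at distance less than $2m$ from a $k$-set $E_0$, with pairwise distances at least $m$. Group its members by $E\cap E_0$. There are at most $(ek/m)^{2m}$ groups.

Let $T$ be a $p$-random subset of the $n+k$ indices, with $p=(m/(32C_2k))^2$. For each $E$ in the family, let $\Omega_E$ be the event that

1. $E\setminus E_0\subseteq T$;
2. $T$ contains no example of $B_E$ whose margin under $w_{B_E}$ is below $\gamma$;
3. $T\cap M(B_E)$ is negligible, for $C=C_2$ and the space of margin vectors on $M(B_E)$.

The first condition is independent of the other two. Those two are decreasing events, so they are positively correlated by Harris' inequality. Lemma 5 gives

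$$\Pr[\Omega_E]\ge p^{2m}(1-p)^ke^{-3m}\ge p^{2m}e^{-4m}.$$

Within one group, these events are disjoint. Indeed, suppose that $\Omega_E$ and $\Omega_{E'}$ both hold. Then $U=E'\setminus E$ and $U'=E\setminus E'$ lie in $T$ and have size between $m$ and $2m$. Badness and the second condition give (5) for $B_E$ and $B_{E'}$. Now (6) contradicts the third condition for one of these samples.

Each group thus has at most $p^{-2m}e^{4m}$ members. The whole family has at most $(C_3k/m)^{6m}$ members, where $C_3=32eC_2$.

*Step 4: counting bad sets.* By taking a maximal packing, we can cover the bad sets in any open ball of radius $2m$ by $(C_3k/m)^{6m}$ open balls of radius $m$. We apply this for $m=k,k/2,\dots,1$. An open ball of radius $2k$ contains every $k$-set, and one of radius $1$ contains a single set. The number of bad sets is therefore at most

$$\prod_{j\ge0}(2^jC_3)^{6k/2^j}=C_4^k,\qquad C_4=(2C_3)^{12}.$$

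Lemma 3 gives $\Pr[B\in\mathcal G,\ \mathcal R(w_B)>eC_4k/n]\le e^{-k}$. These probabilities sum to at most $\delta$ over the admissible $k\ge\log(2/\delta)$. We use the smallest power of two that is at least $\max\{d,\log(2/\delta),n\hat{\mathcal R}_\gamma(w_B)\}$. If it exceeds $n/4$, the theorem is trivial for $C\ge8$. ∎

By Lemma 1, no such bound holds uniformly over linear classifiers. The mechanism is (4). Because labels are mixed, an example with a large margin pulls the boundary toward itself. A rare region of outliers therefore does not become attractive by being absent from the sample.

## 5 Geometric Perspective of Vanishing Mixup: The Limiting Margin Problem

For a fixed mixing law, the training margin error need not be zero. We therefore consider a sequence of laws $Q_r$ of $t$ with $0<\varepsilon_r=\mathbb E_{Q_r}t\to0$.

**Definition 4 (Profile).** The sequence has *profile* $\nu$ if the probability measures $\nu_r(dt)=t\,Q_r(dt)/\varepsilon_r$ converge weakly to $\nu$ on $[0,1/2]$. For $a,b>0$, put $\psi_0(a,b)=a+b$ and

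$$\psi_t(a,b)=(1-2t)(a+b)+\Big(b-\frac{1-t}{t}a\Big)_++\Big(a-\frac{1-t}{t}b\Big)_+\qquad(t>0).$$

For $w$ with positive margins, define

$$\Phi_\nu(w)=\sum_{i\in I_+,\,j\in I_-}\int\psi_t(a_i,a_j)\,d\nu(t).$$

**Theorem 2.** *Let $B$ be linearly separable and contain both labels. Suppose that the profile $\nu$ is not the point mass at $1/2$. Let $w_r$ minimize the logistic mixup loss for $Q_r$, and put $L_r=\log(1/\varepsilon_r)$. Then the margin vectors of $w_r/L_r$ are bounded, and each limit point is the margin vector of a solution of*

$$\min\ \Phi_\nu(w)\quad\text{subject to}\quad a_i(w)\ge1\ \text{ for all }i.\tag{8}$$

*Proof.* We use $\ell(a)=(-a)_++\ell(|a|)$. For $w$ with positive margins, it gives

$$\frac{F_B(L_rw)}{\varepsilon_rL_r}=\Phi_{\nu_r}(w)+\frac{1}{\varepsilon_rL_r}\sum_{i,j}\mathbb E\,\ell(L_r|\tilde a_{ij}(w)|).\tag{9}$$

The function $\psi$ is jointly continuous, so $\Phi_{\nu_r}\to\Phi_\nu$ locally uniformly on positive margin vectors.

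Suppose that all margins of $w$ exceed $1$. Then there is $t_0>0$ such that all $\tilde a_{ij}\ge1$ for $t\le t_0$. Each expectation in (9) is at most $\varepsilon_r+\varepsilon_r/t_0$, so the last term tends to zero. Since $\Phi_\nu$ is homogeneous, $\limsup F_B(w_r)/(\varepsilon_rL_r)$ is at most the value of (8).

We have $\chi/\varepsilon_r\to\int(1-2t)d\nu>0$, so (2) gives $|a_i(w_r)|=O(L_r)$. The diagonal terms give $\ell(a_i(w_r))=O(\varepsilon_rL_r)$, so $\liminf a_i(w_r)/L_r\ge1$. Every limit point is therefore feasible. It is optimal because the last term of (9) is nonnegative. ∎

Let $\bar x_\pm$ be the two class means. When $\nu$ is the point mass at $0$, we have $\Phi_\nu=n_+n_-J_B$, where

$$J_B(w)=w^T(\bar x_+-\bar x_-)=\frac1{n_+}\sum_{i\in I_+}a_i+\frac1{n_-}\sum_{i\in I_-}a_i.$$

Geometrically, mixup then maximizes the smallest margin relative to the distance between the projected class means. We write

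$$\kappa(B)=\min\{J_B(w):a_i(w)\ge1\text{ for all }i\}\ge2.$$

## 6 Optimal PAC Learning with Mixup

**Theorem 3.** *Let $D$ be realizable and $\delta\in(0,1)$. Put*

$$L=\log\frac{4(d+1)}{\delta},\qquad \mathcal E=\frac{d+5\sqrt{dL}+7L}{n}.$$

*(a) Use the hinge loss and a single weight $\lambda$, possibly depending on $B$, with $0<\min(\lambda,1-\lambda)\le1/(4n^3\kappa(B)^2)$. Then $\Pr[\mathcal R(w_B)>\mathcal E]\le\delta$.*

*(b) Use the logistic loss and laws $Q_r$ with $\mathbb E t>0$ and $\mathbb Et^2/\mathbb Et\to0$, for example constant weights tending to $0$ or $1$. Then $\limsup_r\Pr[\mathcal R(w_r)>\mathcal E]\le\delta$.*

*Proof.* Call $w$ *nearly optimal* for $B$ if its margins are positive and

$$J_B(w)/\min_ia_i(w)<\kappa(B)+1/n.$$

*Step 1: nearly optimal outputs generalize.* By linear programming duality and Carathéodory's theorem, there is a set $K(B)$ of at most $d$ examples with

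$$\bar x_+-\bar x_-=\sum_{i\in K(B)}\mu_iy_ix_i,\qquad \mu_i\ge0,\qquad\sum_i\mu_i=\kappa(B).\tag{10}$$

Fix a label $y$ and an integer $0\le s\le d$. Let $\mathcal G$ consist of the separable samples with both labels for which $w_B$ is nearly optimal and $K(B)$ has at most $s$ examples of label $y$. We take $Y=\{y\}$.

Let $E\ne E'$ be bad sets, and suppose that $E'$ does not meet $K(B_E)$. Scale $w'=w_{B_{E'}}$ so that its smallest training margin is $1$. Its training sample contains $K(B_E)$, so (10) gives $J_{B_E}(w')\ge\kappa(B_E)$.

Passing from $B_E$ to $B_{E'}$ preserves the class sizes. Under $w'$, it replaces the nonpositive margins on $E'\setminus E$ by margins of at least $1$. Hence

$$\kappa(B_{E'})>J_{B_{E'}}(w')-1/n\ge J_{B_E}(w')\ge\kappa(B_E).\tag{11}$$

List the bad sets as $E_1,\dots,E_N$ in nonincreasing order of $\kappa(B_{E_i})$. Let $K_i$ be the part of $K(B_{E_i})$ with label $y$. By (11),

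$$|K_i|\le s,\qquad|E_i|=k,\qquad K_i\cap E_i=\emptyset,\qquad K_i\cap E_j\ne\emptyset\ \text{ for }i<j.$$

The skew Bollobás theorem [8] states that any such system has $N\le\binom{s+k}{k}$.

We apply Lemma 3 with $k=\lceil\sqrt{sL}+L\rceil$. Except with probability $e^{-L}$, the condition $B\in\mathcal G$ implies

$$n\,\mathcal R_{\{y\}}(w_B)\le(s+k)e^{L/k}\le(s+k)(1+2L/k)\le s+3\sqrt{sL}+3L+1.$$

A union bound over $y$ and $s$ costs $\delta/2$. The two label counts in $K(B)$ sum to at most $d$, and $L>2$. Adding the two bounds therefore gives $\mathcal R(w_B)\le\mathcal E$.

Samples with one label cost at most another $2e^{-L}\le\delta/2$, since a label of probability above $L/n$ is absent with probability at most $e^{-L}$.

*Step 2: the hinge loss.* Write $\kappa=\kappa(B)$, $\mu=t(1-2t)n_+n_-\le tn^2/4$ and $\xi(w)=(1-\min_ia_i(w))_+$. Pairs with different labels satisfy $f_{ij}\ge t(1+\tilde a_{ij})$. Adding the diagonal terms, we obtain

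$$F_B(w)\ge2tn_+n_-+\mu J_B(w)+\xi(w),$$

with equality when all $\tilde a_{ij}\ge1$.

A vector $w^*$ attaining $\kappa$ has margins in $[1,n\kappa]$. Thus $\tilde a_{ij}(w^*)\ge1-\eta$, where $\eta=2tn\kappa\le1/(4n\kappa)$. Comparing $w_B$ with $w^*/(1-\eta)$ gives

$$\mu J_B(w_B)+\xi(w_B)\le\mu\kappa/(1-\eta).$$

Since $J_B\ge-2\xi$, it follows that $\xi(w_B)\le2\mu\kappa\le1/(8n\kappa)$. Therefore

$$\frac{J_B(w_B)}{\min_ia_i(w_B)}\le\frac{\kappa}{1-3/(8n\kappa)}<\kappa+\frac1n.$$

Every minimizer is nearly optimal, which proves (a).

*Step 3: the logistic loss.* The assumption implies $\varepsilon_r\to0$ and that the profile is the point mass at $0$. By Theorem 2, for each separable sample with both labels, $w_r$ is nearly optimal for all large $r$. Step 1 and dominated convergence prove (b). ∎

Since $\mathcal E=O((d+\log(1/\delta))/n)$, mixup is an optimal PAC learner. Integrating (a) over $\delta$ gives expected error $(d+O(\sqrt{d\log(2d)}))/n$. This matches Lemma 2 up to a factor $1+o(1)$ as $d\to\infty$ and $n/d\to\infty$.

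At $\lambda=1$, the bound in (a) fails by Lemma 1. An arbitrarily small amount of mixing thus improves the worst minimizer of the hinge loss by a factor of order $\log(n/d)$.

## 7 The Optimal Parameters of the Beta Distribution

Here, we let $\lambda\sim\mathrm{Beta}(\alpha_r,\beta_r)$, where $\alpha_r\le\beta_r$, $\beta_r\to\beta\in[0,\infty]$ and $\mathbb Et\to0$. We have $t/2\le\lambda(1-\lambda)\le t$, and

$$\mathbb E[\lambda(1-\lambda)]=\frac{\alpha_r\beta_r}{(\alpha_r+\beta_r)(\alpha_r+\beta_r+1)},\qquad\frac{\mathbb E[\lambda^2(1-\lambda)^2]}{\mathbb E[\lambda(1-\lambda)]}=\frac{(\alpha_r+1)(\beta_r+1)}{(\alpha_r+\beta_r+2)(\alpha_r+\beta_r+3)}.$$

If $\beta=\infty$, then $\alpha_r/\beta_r\to0$ and Theorem 3(b) applies.

If $\beta<\infty$, then $\alpha_r\to0$. The profile has a density $\rho$ proportional to $(1-t)^{\beta-1}+t^\beta/(1-t)$, which is continuous with $\rho(0)>0$. This case includes the usual symmetric choice. To show that it is not optimal, we construct a linear program that locates an absent point from the counts of the observed points.

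Fix $K\ge1$. A *word* $u$ is a sequence of length at most $K$ over $\{1,\dots,K\}$, and $j(u)$ is its length plus one. For $N\in\{0,\dots,K\}^K$, let $u(N)$ be the part of $N$ before its first zero, or all of $N$ if it has none.

**Lemma 6.** *There are vectors $z_0,\dots,z_K\in\mathbb R^4$ and a vector $\theta_u\in\mathbb R^4$ for each word such that:*

1. *$z_k^T\theta_u<0$ if $k=j(u)$, and $z_k^T\theta_u\ge1$ otherwise;*
2. *for every $N$, the word $u(N)$ is the unique maximizer of $(z_0+\sum_{k=1}^KN_kz_k)^T\theta_u$.*

*Proof.* Let $\sigma_u\ge1$ be the rank of $u$ in lexicographic order. For small $\eta>0$ and $1\le k\le K$, put

$$\vartheta_u=\sigma_u(1,\eta^{j(u)},\eta^{2j(u)}),\qquad\zeta_k=(1,-4\eta^{-k},2\eta^{-2k}),$$

$$g_k(u)=\zeta_k^T\vartheta_u=\sigma_u\big(2(1-\eta^{j(u)-k})^2-1\big).$$

Then $g_k(u)$ is negative if $j(u)=k$, positive if $j(u)<k$, and within $1/4$ of $\sigma_u$ if $j(u)>k$.

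Fix a word $v$ of length $k-1$. The words beginning with $v$ form groups $G_0,\dots,G_K$, where $G_0=\{v\}$ and, for $h\ge1$, the words in $G_h$ have $k$-th letter $h$. The values of $g_k$ on these groups lie in disjoint closed intervals $J_0<\dots<J_K$.

Choose a continuous function $\Gamma_v$ with slope $h$ on $J_h$ and slope $h+1/2$ between $J_h$ and $J_{h+1}$. Put $c_k(u)=\Gamma_v(g_k(u))$ for the words beginning with $v$. Among these words, $hg_k-c_k$ is maximal exactly on $G_h$. For words of length less than $k-1$, put $c_k(u)=0$.

Consider the score $\sum_k\varepsilon^k(N_kg_k(u)-c_k(u))$. Let $u\ne u(N)$, and let their longest common prefix have length $k-1$. The first $k-1$ terms of their scores agree, and the $k$-th term is strictly larger for $u(N)$. There are finitely many cases, so a single small $\varepsilon$ makes $u(N)$ the unique maximizer for every $N$.

Set $z_0=(0,0,0,1)$, $z_k=\varepsilon^k(\zeta_k,0)$ and $\theta_u=C'(\vartheta_u,\ C-\sum_k\varepsilon^kc_k(u))$, where $C$ and then $C'$ are sufficiently large. ∎

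**Theorem 4.** *Use the logistic loss and suppose that $\beta<\infty$. There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and $5\le d\le\sqrt n$, some realizable $D$ with equally likely labels satisfies*

$$\liminf_r\ \Pr\Big[\mathcal R(w_r)\ge c\,\frac{d\log\log n}{n}\Big]\ge\frac1{10}.$$

*Proof.* Apply Lemma 6 with $K=\lfloor\sqrt{\log n}\rfloor$, and let $P$ be the convex hull of the $\theta_u$. There are at most $(K+1)^K=n^{o(1)}$ words. Since $P\subset\mathbb R^4$, it is defined by at most $n^{1/4}$ inequalities of the form $c_0+g^T\theta\ge0$.

*Step 1: the distribution.* Put $b=\lfloor(d-1)/4\rfloor$. Write $w=(w^0,\theta^1,\dots,\theta^b)$ with $\theta^l\in\mathbb R^4$, ignoring unused coordinates. We specify examples by their margins, with a small $\tau>0$ and a large $S$ to be chosen:

- One negative example has margin $Sw^0$ and mass $1/2$.
- In each block $l$, positive examples have margins $z_k^T\theta^l$. Their mass is $1/n$ for $k=0$, and $q=\log K/(2n)$ for $1\le k\le K$.
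- Positive *wall* examples share the remaining mass equally. One has margin $w^0$. For each block and each inequality of $P$, another has margin $w^0+\tau(c_0w^0+g^T\theta^l)$.

This distribution is realized by $w^0=1$ and $\theta^l=\theta_u$, for any word $u$ of length $K$.

Call a block *good* if $z_0$ occurs exactly once, the counts $N_1,\dots,N_K$ of $z_1,\dots,z_K$ are at most $K$, and one of these counts is zero. The first condition has probability at least $1/e$. Given it, some count is zero with probability at least $1-1/e$, as in Lemma 1. Also, some count exceeds $K$ with probability at most $K(qn)^K/K!=o(1)$.

A block is therefore good with probability at least $1/5$. By Markov's inequality, at least $b/10$ blocks are good with probability at least $1/9$. Each wall has mass $\Omega(n^{-3/4})$. So with probability at least $1/10$, we also observe all walls and the negative example. Fix such a sample.

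*Step 2: the limiting problem.* The walls force every feasible point of (8) to satisfy $w^0\ge1$ and $c_0+g^T\theta^l/w^0\ge-1/\tau$. Since $P$ is bounded, $w/w^0$ lies in a bounded set that does not depend on $S$.

Put $c_1=\int(2-2t)d\nu$. As $S\to\infty$, uniformly for bounded $x>0$,

$$\int\psi_t(x,S)\,d\nu=c_1S+O(1)-\int_0^{1/2}\min\Big(S,\frac{1-t}{t}x\Big)\rho(t)\,dt=c_1S-\rho(0)\,x\log S+o(\log S).$$

For the last equality, split the integral at $t=x/(S+x)$. By homogeneity,

$$\frac{\Phi_\nu(w)}{n_-}=w^0\Big(n_+c_1S-\rho(0)\log S\sum_{i\in I_+}\frac{a_i(w)}{w^0}+o(\log S)\Big).$$

We compare with feasible points that have $w^0=1$. It follows that, as $S\to\infty$, every limit point of solutions of (8) has $w^0=1$ and maximizes $\sum_{I_+}a_i$ among such feasible points.

This maximization separates over the blocks, and the walls now say that $\theta^l\in P$. In a good block, the objective is $(z_0+\sum_kN_kz_k)^T\theta^l$ plus an affine term whose slope is proportional to $\tau$. By Lemma 6, for small $\tau$ its unique maximizer over $P$ is $\theta_{u(N)}$. This point satisfies all observed constraints and has a negative margin on the first absent $z_k$.

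*Step 3: the error.* There are finitely many samples. We can thus fix $\tau$ and then $S$ so that, for every sample selected in Step 1, every solution of (8) has a negative margin on an absent point in each good block.

The walls span the coordinates in use, so the training margins determine $w$. By Theorem 2, $w_r$ misclassifies these absent points for all large $r$. Its error is at least $bq/10=\Omega(d\log\log n/n)$. ∎

According to Theorems 3 and 4, vanishing Beta mixup is an optimal PAC learner exactly when $\beta=\infty$. Under $\mathrm{Beta}(\alpha,\alpha)$ with small $\alpha$, most weights are close to $0$ or $1$, but the rare intermediate weights determine the classifier. Theorem 4 also shows that the constant in Theorem 1 cannot stay bounded as $\alpha\to0$.

## 8 Conclusion and Discussion

In this paper, we proved that exact mixup removes the logarithmic factor from the complexity term of binary linear classifiers. With weights close to $0$ or $1$, it attains the optimal PAC error, including the leading constant. The results also apply to mixup in the last layer of a network with fixed features.

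The results have several limits. The gain in Theorem 3 is over worst-case ERM, since the SVM is also optimal, and in that regime the gain comes from mixing the labels. We do not decide whether unmixed logistic regression satisfies Theorem 1, and our constant in that theorem is exponential in $(\chi\pi)^{-2}$. The exact worst-case error of $\mathrm{Beta}(\alpha,\alpha)$ mixup as $\alpha\to0$ remains open, as do extensions to several classes and to trained features.

## References

1. Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., Zhivotovskiy, N.: The one-inclusion graph algorithm is not always optimal. In: COLT (2023)
2. Auer, P., Ortner, R.: A new PAC bound for intersection-closed concept classes. Machine Learning 66 (2007)
3. Bousquet, O., Hanneke, S., Moran, S., Zhivotovskiy, N.: Proper learning, Helly number, and an optimal SVM bound. In: COLT (2020)
4. Campi, M.C., Garatti, S.: The exact feasibility of randomized solutions of uncertain convex programs. SIAM Journal on Optimization 19 (2008)
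5. Carratino, L., Cissé, M., Jenatton, R., Vert, J.P.: On mixup regularization. Journal of Machine Learning Research 23 (2022)
6. Dubhashi, D., Ranjan, D.: Balls and bins: A study in negative dependence. Random Structures & Algorithms 13 (1998)
7. Ehrenfeucht, A., Haussler, D., Kearns, M., Valiant, L.: A general lower bound on the number of examples needed for learning. Information and Computation 82 (1989)
8. Frankl, P.: An extremal problem for two families of sets. European Journal of Combinatorics 3 (1982)
9. Hanneke, S.: The optimal sample complexity of PAC learning. Journal of Machine Learning Research 17 (2016)
10. Hanneke, S., Kontorovich, A.: Stable sample compression schemes: New applications and an optimal SVM margin bound. In: ALT (2021)
11. Kimura, M.: Why mixup improves the model performance. arXiv:2006.06231 (2020)
12. Kontorovich, A., Larsen, K.G.: A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004 (2026)
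13. Larsen, K.G.: Bagging is an optimal PAC learner. In: COLT (2023)
14. Li, Y., Long, P.M., Srinivasan, A.: The one-inclusion graph algorithm is near-optimal for the prediction model of learning. IEEE Transactions on Information Theory 47 (2001)
15. Oh, J., Yun, C.: Provable benefit of mixup for finding optimal decision boundaries. In: ICML (2023)
16. Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. Preprint (2026)
17. Rosset, S., Zhu, J., Hastie, T.: Margin maximizing loss functions. In: NIPS (2003)
18. Shivaswamy, P.K., Jebara, T.: Maximum relative margin and data-dependent regularization. Journal of Machine Learning Research 11 (2010)
19. Tuza, Z.: Inequalities for two set systems with prescribed intersections. Graphs and Combinatorics 3 (1987)
20. Zhang, H., Cissé, M., Dauphin, Y.N., Lopez-Paz, D.: mixup: Beyond empirical risk minimization. In: ICLR (2018)
21. Zhang, L., Deng, Z., Kawaguchi, K., Ghorbani, A., Zou, J.: How does mixup help with robustness and generalization? In: ICLR (2021)
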